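# Selling versus Harvesting in a Lévy Model of Venture Capital: The Sharp Constant $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraktar and Egami solved two problems for an investor in a start-up company: when to sell it at an initial public offering (IPO), and how to harvest it through dividends. They compared the two values numerically. We determine the worst case of this comparison. For every Lévy process $X$ with $\mathbb E[X_1^+]<\infty$, every positive discount rate and every initial value, one well-timed sale before ruin earns at least $1/e$ of the optimal dividend value. Jumps in both directions are allowed, and no barrier policy need be optimal. For processes with positive mean and no negative jumps, an IPO at a multiple $r>1$ of the company's value earns at least the fraction $r/e$ of the harvesting value when cash is infused at level zero. For an arbitrary infusion level the fraction is $\log r$ if $r\le e$, and $r/e$ otherwise. All these constants are sharp within the jump diffusion model of Bayraktar and Egami. In that model the IPO is at least as good as harvesting for all parameter values exactly when $r\ge e$.

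Key words: Venture capital, IPO, optimal dividends, optimal stopping, singular control, Lévy processes, sharp inequalities.

Mathematics Subject Classification (2020): Primary: 60G40, 93E20. Secondary: 60G51, 60E15.

## 1 Introduction

An investor can take money out of a company all at once, by selling it, or gradually, by drawing dividends. Bayraktar and Egami [5] study both choices when the value of the company is
$$X_t=x+\mu t+\sigma W_t+C_t,\qquad \sigma>0,\quad \mu+\lambda/\eta>0. \tag{1.1}$$
Here $W$ is a Brownian motion, and $C$ is an independent compound Poisson process with rate $\lambda$ and exponential jumps of mean $1/\eta$. In their "IPO problem" the investor keeps the company above a level $a$ by cash infusions and eventually sells it for $r>1$ times its value. In their "harvesting problem" she collects dividends until ruin. Their paper ends by plotting the two values for one set of parameters and $r=1.25,\ 1.5,\ 2$. We ask how far this comparison can be made independent of the parameters, and of the model.

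Let $X$ be a Lévy process with respect to a filtration satisfying the usual conditions. We write $\mathbb E^x$ when $X_0=x\ge0$. Throughout, $\mathbb E^0[X_1^+]<\infty$ and the discount rate $\alpha$ is positive. A dividend policy is an adapted, non-decreasing, right-continuous process $Z$ with $Z_{0-}=0$. The harvesting value is
$$H(x)\triangleq\sup_Z J^Z(x),\qquad J^Z(x)\triangleq\mathbb E^x\int_{[0,\infty)}e^{-\alpha t}\,1_{\{X_s\ge Z_s\text{ for all }s\le t\}}\,dZ_t. \tag{1.2}$$
The value of a single sale, with no premium and no infusions, is the supremum over stopping times
$$S(x)\triangleq\sup_\tau\mathbb E^x\big[e^{-\alpha\tau}X_\tau;\ \tau<\infty,\ X_s\ge0\text{ for all }s\le\tau\big]. \tag{1.3}$$
Our main result, Proposition 3.1, is that
$$S(x)\le H(x)\le e\,S(x),\qquad x\ge0. \tag{1.4}$$
The constant $e$ cannot be lowered, even within (1.1).

Both problems of [5] have since been studied for wider classes of processes. Bayraktar, Kyprianou and Yamazaki [6] proved that a barrier policy is optimal for harvesting when $X$ has no negative jumps. Hernández-Hernández and Yamazaki [11] solved games of singular control and stopping for one-sided processes, which are close to the min-max problem in [5]. With negative jumps, barrier policies can fail to be optimal (Azcue and Muler [4]). Avram, Palmowski and Pistorius [3] and Loeffen [12] give conditions under which they are optimal.

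The closest comparisons that we know are those of Alvarez and Virtanen [2] for diffusions and of Alvarez and Rakkolainen [1] for spectrally negative jump diffusions. They characterize the values of liquidation, lump-sum dividends and singular dividends, and show that the value increases with the flexibility of the policy. That is the direction of the first inequality in (1.4). We know of no earlier model-independent bound in the other direction.

The difficulty comes from ruin. Without ruin, the value of a sale is $\mathbb E(x+M-\mathbb EM)^+$, where $M$ is the maximum of $X-x$ up to an independent exponential time (Darling, Liggett and Taylor [8] for random walks; see Mordecki [14] for the method in continuous time). The variable $M$ is "new worse than used" (see Brown [7]), and this gives $\mathbb E(x+M-\mathbb EM)^+\ge(x+\mathbb EM)/e$. These known facts explain the constant. With ruin, however, a comparison with the maximum fails. For driftless Brownian motion and $x>0$ we have $S(x)=x$, while the expected maximum before ruin and before the exponential time tends to infinity as $\alpha\downarrow0$.

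We instead estimate what is lost by postponing a dividend that an optimal policy would pay. The main step is a rearrangement inequality, Lemma 2.4. It bounds the total loss whatever the number and position of the dividend bands.

Section 2 proves the inequality for killed random walks, where one of two explicit first passage rules always suffices. Section 3 passes to Lévy processes, treats cash infusions and proves sharpness. Section 4 shows that the result does not extend to state-dependent coefficients.

## 2 The Harvesting Problem in Discrete Time

### 2.1 Problem Description

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with values in $[-\infty,\infty)$, and assume that
$$\mathbb P(\xi=-\infty)>0,\qquad \mathbb E[\xi^+]<\infty. \tag{2.1}$$
A step equal to $-\infty$ kills the walk and takes the place of discounting. Under $\mathbb P^x$ let $Y_n=x+\xi_1+\dots+\xi_n$, and put
$$\zeta\triangleq\min\{n:Y_n<0\},\qquad T_c\triangleq\min\{n:Y_n>c\},\qquad S_c(x)\triangleq\mathbb E^x[Y_{T_c};\,T_c<\zeta].$$
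Functions on $[0,\infty)$ are extended by zero to $[-\infty,0)$, and $P\phi(y)\triangleq\mathbb E\phi(y+\xi)$. For $y\ge0$ define
$$k(y)\triangleq\mathbb P(\xi<-y),\qquad f(y)\triangleq\mathbb E(y+\xi)^+-y=\mathbb E[\xi^+]-\int_0^yk(s)\,ds.$$

Let $\mathcal G$ be the set of bounded, non-negative, non-decreasing, right-continuous functions on $[0,\infty)$. The operator
$$\mathcal T\phi(y)\triangleq\sup_{0\le u\le y}\{f(u)+P\phi(u)\}$$
maps $\mathcal G$ into itself and preserves order. By (2.1) it is a contraction in the supremum norm. Let $g$ be its fixed point, and for $y\ge0$ put
$$h(y)\triangleq y+g(y),\qquad d(y)\triangleq h(y)-Ph(y)=g(y)-f(y)-Pg(y)\ge0.$$
The equation $g=\mathcal Tg$ reads $h(y)=\sup_{0\le u\le y}\{y-u+Ph(u)\}$. This is the Bellman equation of the dividend problem, whose band solutions go back to Miyasawa [15]. The number $d(y)$ is the loss from paying nothing for one period. Finally, let
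$$u(y)\triangleq\min\{u\ge0:g(u)=g(y)\},\qquad \bar g\triangleq\sup g.$$

**Lemma 2.1.** *(i) Let $D_n$ be non-decreasing with $D_{-1}=0$. Suppose that $Y$ and $D$ are adapted to a filtration in which each step is independent of the past. With $A_n=\{Y_j\ge D_j\text{ for all }j\le n\}$,*
$$\mathbb E^x\sum_{n\ge0}1_{A_n}(D_n-D_{n-1})\le h(x).$$
*(ii) $d(u(y))=0$ for every $y\ge0$.*

*(iii) There is a smallest $b\ge0$ with $g(b)=\bar g$, and $k(b)\bar g\le f(b)$.*

*Proof.* (i) Let $A_{-1}$ be the sure event. By the Bellman equation,
$$\sum_{j<n}1_{A_j}(D_j-D_{j-1})+1_{A_{n-1}}h(Y_n-D_{n-1})$$
is a non-negative supermartingale that starts at $h(x)$.

(ii) The function $q=f+Pg$ is upper semicontinuous, since $f$ is continuous and $Pg$ is non-decreasing and right-continuous. Hence $g(y)=g(u(y))=q(u')$ for some $u'\le u(y)$. Then $g(u')\ge q(u')=g(y)$, so $u'=u(y)$.

(iii) Since $f(y)\to-\infty$, the function $q$ is eventually negative, and so $g$ is eventually constant. By (ii), $\bar g=q(b)\le f(b)+(1-k(b))\bar g$. ∎

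Our aim is to show that $h\le eS_c$ for some $c\ge0$. If $\bar g=0$, this holds with $c=0$. We therefore assume that $\bar g>0$.

Next, replace every step smaller than $-b$ by $-\infty$. This leaves $q(u)=Ph(u)-u$ unchanged on $[0,b]$ and does not increase it elsewhere. So $g$ remains the fixed point, with the same $b$. The replacement cannot increase any $S_c$. *For the rest of Section 2 we may thus assume that every finite step is at least $-b$.*

Let $\Pi$ be the law of $-\xi$ restricted to $(0,b]$, and put
$$\kappa\triangleq\mathbb P(\xi=-\infty),\quad z\triangleq\frac{\mathbb E[\xi;\,\xi>-\infty]}{\kappa},\quad k_0(y)\triangleq\Pi((y,\infty)),\quad f_0(y)\triangleq\int(w-y)^+\,\Pi(dw).$$
Both $k_0$ and $f_0$ vanish on $[b,\infty)$. Using Lemma 2.1(iii) for the last inequality, we have
$$k=\kappa+k_0,\qquad f(y)=\kappa(z-y)+f_0(y),\qquad 0<\bar g\le z-b. \tag{2.2}$$
For every stopping time $T\le\infty$, Dynkin's formula gives
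$$x=\mathbb E^x[Y_T;\,T<\zeta]-\mathbb E^x\sum_{n<T\wedge\zeta}f(Y_n), \tag{2.3}$$
$$h(x)=\mathbb E^x[h(Y_T);\,T<\zeta]+\mathbb E^x\sum_{n<T\wedge\zeta}d(Y_n). \tag{2.4}$$
All terms are integrable, because the functions grow at most linearly and the killing time is geometric.

### 2.2 Verification Lemmas

We need to control the sum in (2.4). We begin with a pointwise bound.

**Lemma 2.2.** *For $y\ge0$,*
$$d(y)\le\kappa\,(y-u(y))+d_0(y),\qquad\text{where}\quad d_0(y)\triangleq\int_{u(y)}^yk_0\big(s\vee(y-u(y))\big)\,ds.$$

*Proof.* Write $u=u(y)$ and $\ell=y-u$. The claim is that $d(y)\le\Theta\triangleq\int_u^yk(s\vee\ell)\,ds$. Since $d(u)=0$ and $g(y)=g(u)$,
$$d(y)=\int_u^yk(s)\,ds-\big(Pg(y)-Pg(u)\big). \tag{2.5}$$
This proves the claim when $\ell\le u$.

Suppose that $\ell>u$, so that $\Theta=(\ell-u)k(\ell)+\int_\ell^yk(s)\,ds$. We have $g(y+\xi)\ge g(u)$ on $\{\xi\ge-\ell\}$ and $g(u+\xi)=0$ on $\{\xi<-u\}$. Therefore
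$$Pg(y)-Pg(u)\ge g(u)\big(k(u)-k(\ell)\big),\qquad d(y)\le g(u)k(\ell)-f(y). \tag{2.6}$$
The following three cases cover all possibilities.

- If $g(u)\ge\ell-u$, combine (2.5), the first inequality in (2.6), and $\int_u^\ell k(s)\,ds\le(\ell-u)k(u)$.
- If $g(u)<\ell-u$ and $\ell\le z$, then $f(\ell)\ge0$, so $-f(y)\le\int_\ell^yk(s)\,ds$. Now use the second inequality in (2.6).
- If $\ell>z$, then $y\ge\ell>b$, so $u=b$ and $k(\ell)=\kappa$. By (2.6) and (2.2), $d(y)\le\kappa(\bar g-z+y)\le\kappa(y-b)=\Theta$. ∎

For $0\le c\le\infty$ define the finite measure
$$\Gamma_c(dy)\triangleq\sum_{n\ge0}\mathbb P^0(Y_n\in dy,\ n<T_c\wedge\zeta).$$
The next lemma adapts the duality lemma and the subadditivity of renewal functions [10, Chapters XI–XII] to a walk confined to a strip.

**Lemma 2.3.** *For all $s\in\mathbb R$ and $\ell\ge0$, we have $\Gamma_c([s,s+\ell])\le\Gamma_c([0,\ell])$.*

*Proof.* Call $n$ a record if $Y_n$ is finite and $0\le Y_n-Y_j\le c$ for all $j\le n$. Reversing the first $n$ steps shows that $\Gamma_c(A)$ is the expected number of records $n$ with $Y_n\in A$.

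Let $n_0$ be the first record with a value in $[s,s+\ell]$. It is a stopping time. If $n\ge n_0$ is any such record, then $n-n_0$ is a record of the walk $Y_{n_0+\cdot}-Y_{n_0}$, with a value in $[0,\ell]$. The strong Markov property completes the proof. ∎

**Lemma 2.4.** *For all $v\ge0$ and $0\le c\le\infty$,*
$$\int d_0(v+y)\,\Gamma_c(dy)\le\int f_0(y)\,\Gamma_c(dy).$$

*Proof.* By the definition of $k_0$,
$$d_0(y)=\int\Pi(dw)\int_0^w1_{\{u(y)<s<y<u(y)+w\}}\,ds.$$
Fix $w$. The level sets of $g$ are intervals, and only the countably many non-degenerate ones contribute. Take one with endpoints $u_1<u_2\le\infty$ and $u_1<w$, and put $u_3=u_2\wedge w$.

For $y$ in this level set, the indicator vanishes unless $u_1<s<u_3$ and $y\in[s,u_1+u_3]$. By Lemma 2.3, every translate of $[s,u_1+u_3]$ has $\Gamma_c$-measure at most $\Gamma_c([0,u_1+u_3-s])$. So the contribution of this level set, for this $w$, is at most
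$$\int_{u_1}^{u_3}\Gamma_c([0,u_1+u_3-s])\,ds=\int_{u_1}^{u_3}\Gamma_c([0,s])\,ds.$$
The intervals $(u_1,u_3)$ are disjoint subsets of $(0,w)$. Hence the contributions add up to at most
$$\int_0^w\Gamma_c([0,s])\,ds=\int(w-y)^+\,\Gamma_c(dy).$$
Integrate with respect to $\Pi(dw)$. ∎

**Remark 2.1.** The right side in Lemma 2.4 is an expected deficit at ruin. The lemma is related to the symmetry between the surplus before ruin and the deficit at ruin, which Dufresne and Gerber [9] found for the classical risk process started at zero. Here each dividend band is reflected about its own midpoint.

### 2.3 Construction of Two Candidate Rules

The first candidate is to sell on exceeding $z$.

**Lemma 2.5.** *For all $x\ge0$, we have $h(x)\le(2+\bar g/z)\,S_z(x)$.*

*Proof.* If $x>z$, then $S_z(x)=x$ and the claim is immediate. Let $x\le z$, and put
$$\Lambda(dv)\triangleq\sum_{j\ge0}\mathbb P^x\big(Y_j\in dv,\ j<T_z\wedge\zeta,\ Y_j<Y_i\text{ for all }i<j\big).$$
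Split each finite path at the first time it attains its minimum. This gives
$$\mathbb E^x\sum_{n<T_z\wedge\zeta}d(Y_n)=\int\Lambda(dv)\int d(v+y)\,\Gamma_{z-v}(dy). \tag{2.7}$$
The same splitting, followed by (2.3) with starting point $0$, gives
$$S_z(x)=\int\Lambda(dv)\,\mathbb E^0[v+Y_{T_{z-v}};\,T_{z-v}<\zeta]\ge\int\Lambda(dv)\int f(y)\,\Gamma_{z-v}(dy). \tag{2.8}$$
The measure $\Gamma_{z-v}$ is carried by $[0,z-v]$. By Lemma 2.3,
$$\int(v+y)\,\Gamma_{z-v}(dy)=\int_0^z\Gamma_{z-v}([s-v,z-v])\,ds\le\int_0^z\Gamma_{z-v}([0,z-s])\,ds=\int(z-y)\,\Gamma_{z-v}(dy).$$
Together with Lemmas 2.2 and 2.4 and (2.2), this shows that the inner integral in (2.7) is at most the last inner integral in (2.8). So (2.7) is at most $S_z(x)$, and (2.4) yields
$$h(x)\le 2S_z(x)+\bar g\,\mathbb P^x(T_z<\zeta).$$
Finally, $z\,\mathbb P^x(T_z<\zeta)\le S_z(x)$. ∎

Since $\bar g\le z$, we already have $h\le3S_z$. To reach the constant $e$ we need a second candidate.

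Under $\mathbb P^0$, let $N$ be the last time at which $Y$ is finite, and put
$$L\triangleq-\min_{n\le N}Y_n,\qquad M\triangleq Y_N+L,\qquad\rho\triangleq\mathbb EM,\qquad\varepsilon\triangleq\mathbb EL.$$
We recall the Wiener–Hopf factorization [10]. Splitting at the first minimum shows that $L$ and $M$ are independent, and that the law of $M$ is a multiple of $\Gamma_\infty$. Time reversal shows that $M$ has the law of $\max_{n\le N}Y_n$. The strong Markov property at $T_s$ then gives
$$\mathbb P(M>s+t)\ge\mathbb P(M>s)\,\mathbb P(M>t),\qquad s,t\ge0. \tag{2.9}$$
Both means are finite, and Wald's identity gives
$$\rho=z+\varepsilon. \tag{2.10}$$
Note that $\varepsilon=0$ when $b=0$. Since each step kills with probability $\kappa$, every measurable $\phi$ of at most linear growth satisfies
$$\kappa\,\mathbb E^x\sum_{n<\zeta}\phi(Y_n)=\mathbb E[\phi(x-L+M);\,L\le x]. \tag{2.11}$$
Define $m(v)=0$ for $v<0$, and
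$$m(v)\triangleq-\kappa^{-1}\mathbb Ef(v+M)=v+\varepsilon-\kappa^{-1}\mathbb Ef_0(v+M),\qquad v\ge0.$$

**Lemma 2.6.** *We have $m(0)=0$. For all real $x$ and $v$,*
$$\mathbb E\,m(x-L)=x^+,\qquad m(v)\ge v^++\varepsilon\int_0^11_{\{v>sb\}}\,ds. \tag{2.12}$$
*Moreover, for $x\ge0$,*
$$h(x)\le\mathbb E[\psi(x-L);\,L\le x],\qquad\text{where}\quad\psi(v)\triangleq v+\rho+\varepsilon-b\,\mathbb P(v+M\ge b). \tag{2.13}$$

*Proof.* The identity in (2.12) is trivial for $x<0$. For $x\ge0$ it follows from (2.3) with $T=\infty$ and (2.11). Taking $x=0$ and using $\mathbb P(L=0)\ge\kappa>0$, we obtain $m(0)=0$. That is,
$$\mathbb Ef_0(M)=\kappa\varepsilon. \tag{2.14}$$
The function $v\mapsto\kappa^{-1}\mathbb Ef_0(v+M)$ is convex on $[0,\infty)$, equals $\varepsilon$ at $0$, and vanishes on $[b,\infty)$. It lies below its chord on $[0,b]$, which gives the inequality in (2.12).

By (2.4) with $T=\infty$ and (2.11),
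$$h(x)=\kappa^{-1}\mathbb E[d(x-L+M);\,L\le x].$$
Lemma 2.4 with $c=\infty$ and (2.14) give $\mathbb Ed_0(v+M)\le\kappa\varepsilon$ for $v\ge0$. Also $u(y)=b$ for $y\ge b$. Hence Lemma 2.2 gives $\kappa^{-1}\mathbb Ed(v+M)\le\psi(v)$, and (2.13) follows by conditioning on $L$. ∎

The second candidate is to sell on exceeding $\rho$. This is the optimal rule in the problem without ruin [8].

**Lemma 2.7.** *For all $x\ge0$, we have $S_\rho(x)\ge\mathbb E[m(x-L+M-\rho);\,L\le x]$.*

*Proof.* Denote the right side by $F(x)$. By (2.11),
$$F(x)=\kappa\,\mathbb E^x\sum_{n<\zeta}m(Y_n-\rho).$$
The terms with $n<T_\rho$ vanish, so $F(x)=\mathbb E^x[F(Y_{T_\rho});\,T_\rho<\zeta]$. Since $m\ge0$, (2.12) gives, for $y\ge\rho$,
$$F(y)\le\mathbb E\,m(y+M-\rho-L)=\mathbb E(y+M-\rho)^+=y.\qquad∎$$

### 2.4 Verification of the Bound

The ratio $\varepsilon/\rho$ decides which candidate to use.

**Lemma 2.8.** *If $\varepsilon>\frac25\rho$, then $\bar g\le\frac57z$.*

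*Proof.* If $b\ge\frac27z$, the claim follows from (2.2). Suppose that $b<\frac27z$. By (2.10) we have $\varepsilon>\frac23z$, so $b/\varepsilon<\frac37$. Taking $x=2b$ in (2.12) gives $2b\ge(b+\varepsilon)\mathbb P(L\le b)$. Therefore
$$\mathbb P(L>b)\ge\frac{\varepsilon-b}{\varepsilon+b}\ge\frac25.$$

Put $\varphi(y)=\mathbb P(L\le y)$. By (2.11), $\varphi(y)=\kappa\,\mathbb E^y\zeta$, so $\varphi-P\varphi=\kappa$ on $[0,\infty)$. The function $\tilde g=b+(z-b)\varphi$ on $[0,\infty)$ belongs to $\mathcal G$. It satisfies
$$\tilde g-P\tilde g=bk+(z-b)\kappa=\kappa z+bk_0\ge f,$$
because $f_0\le bk_0$. Thus $\mathcal T\tilde g\le\tilde g$, and iterating gives $g\le\tilde g$. At the point $b$ this says
$$\bar g\le z-(z-b)\,\mathbb P(L>b)\le z-\tfrac57z\cdot\tfrac25=\tfrac57z.\qquad∎$$

**Lemma 2.9.** *If $\varepsilon\le\frac25\rho$, then $e\,\mathbb E\,m(v+M-\rho)\ge\psi(v)$ for all $v\ge0$.*

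*Proof.* By scaling we take $\rho=1$. Then $\varepsilon\le\frac25$ and $b\le z\le1$. If $v\ge1$, the left side is at least $ev\ge v+\frac75\ge\psi(v)$. So let $v<1$ and put $y=1-v\in(0,1]$.

By (2.9) and $\mathbb EM>0$, the function $R(s)=-\log\mathbb P(M>s)$ is finite, non-decreasing and subadditive on $[0,\infty)$. As in Lorden [13], we integrate the subadditivity inequality. With $I(t)=\int_0^tR(s)\,ds$,
$$2I(t)=\int_0^t\big(R(s)+R(t-s)\big)\,ds\ge tR(t).$$
Since $I'=R$ almost everywhere, $I(t)/t^2$ is non-increasing. Hence
$$\frac{2I(t)}{t^2}\ge\frac{2I(s)}{s^2}\ge\frac{R(s)}s,\qquad0<t\le s. \tag{2.15}$$
In particular, $\theta\triangleq\max\{1,\sup_{s\ge y}R(s)/s\}$ is finite. We claim that
$$\mathbb P(M>s)\ge e^{-\theta s}\ \text{ for }s\ge y,\qquad\mathbb E(M-y)^+\ge1-\frac{1-e^{-\theta y}}\theta. \tag{2.16}$$

The first inequality follows from the definition of $\theta$. If $\theta=1$, integrating it over $[y,\infty)$ gives the second. If $\theta>1$, then (2.15) gives $\int_0^t(R(s)-\theta s)\,ds\ge0$ for every $t\le y$. Since $e^{-R}$ is positive and non-increasing, it follows that
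$$\int_0^y\big(e^{-\theta s}-e^{-R(s)}\big)\,ds\ge\int_0^ye^{-R(s)}\big(R(s)-\theta s\big)\,ds\ge0.$$
As $\mathbb E(M-y)^+=1-\int_0^ye^{-R(s)}ds$, this proves (2.16).

Write $\beta=\theta-1\ge0$. From (2.16) and $e^{1-\theta y}\ge2-\theta y$ we get
$$e\,\mathbb E(M-y)^+\ge2-y+(e-2)\frac\beta{1+\beta}. \tag{2.17}$$
Since $b\le1$, we have $\mathbb P(v+M\ge b)\ge\mathbb P(M>y)$. By (2.16), Jensen's inequality and $y\le1$,
$$\begin{aligned}e\varepsilon\int_0^1\mathbb P(M>y+sb)\,ds+b\,\mathbb P(v+M\ge b)&\ge e^{-\beta}\big(\varepsilon e^{-\theta b/2}+b/e\big)\\&\ge e^{-3\beta/2}\big(\varepsilon(1-b/2)+b/e\big)\ \ge\ \varepsilon e^{-3\beta/2}.\end{aligned} \tag{2.18}$$
The second step uses $b\le1$, and the third uses $\varepsilon\le2/e$.

Add (2.17) and (2.18), and use (2.12) and $v+\rho=2-y$. The result is
$$e\,\mathbb E\,m(M-y)-\psi(v)\ge(e-2)\frac\beta{1+\beta}-\frac25\big(1-e^{-3\beta/2}\big).$$
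The elementary bound $1-e^{-s}\le2s/(2+s)$ for $s\ge0$ gives
$$1-e^{-3\beta/2}\le\min\Big\{1,\frac{6\beta}{4+3\beta}\Big\}\le\frac74\cdot\frac\beta{1+\beta}.$$
For the last step, treat $\beta\le\frac43$ and $\beta\ge\frac43$ separately. Since $\frac25\cdot\frac74=0.7<e-2$, the lemma follows. ∎

**Proposition 2.1.** *For every walk satisfying (2.1) there is a level $c\ge0$ such that $h(x)\le e\,S_c(x)$ for all $x\ge0$.*

*Proof.* Make the reductions of Section 2.1. If $\varepsilon>\frac25\rho$, then Lemmas 2.5 and 2.8 give $h\le\frac{19}7S_z$, and $\frac{19}7<e$. Otherwise, (2.13) and Lemmas 2.9 and 2.7 give
$$h(x)\le\mathbb E[\psi(x-L);\,L\le x]\le e\,\mathbb E[m(x-L+M-\rho);\,L\le x]\le e\,S_\rho(x).\qquad∎$$

## 3 The IPO Problem

### 3.1 Selling before Ruin

**Proposition 3.1.** *Let $X$ be a Lévy process with $\mathbb E^0[X_1^+]<\infty$, and let $\alpha>0$. Then $S(x)\le H(x)\le e\,S(x)$ for all $x\ge0$.*

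*Proof.* The policies $Z=X_\tau^+1_{[\tau,\infty)}$ give the first inequality. We prove the second by discretization.

The moment assumption and the Lévy–Itô decomposition imply that $\mathbb E^0\sup_{s\le1}X_s<\infty$. Therefore
$$X^*\triangleq\sup_{t\ge0}e^{-\alpha t}X_t^+\le x+\sum_{n\ge0}e^{-\alpha n}\sup_{s\le1}(X_{n+s}-X_n)$$
is integrable. Put $\tau_y=\inf\{t:X_t<-y\}$ for $y\ge0$. Fix $\delta,\Delta>0$, and let
$$G_t=\Big\{\sup_{s\le\Delta}|X_{t+s}-X_t|\le\delta/2\Big\},\qquad p_\Delta=\mathbb P(G_0).$$
For fixed $\delta$ we have $p_\Delta\to1$ as $\Delta\downarrow0$.

Let $Y$ be the walk $\delta+X_{n\Delta}$, killed independently at each step with probability $1-e^{-\alpha\Delta}$. It satisfies (2.1). Let $h$ and $S_c$ refer to this walk.

*Step 1: dividends.* Fix a policy $Z$. The set $K=\{t:X_s\ge Z_s\text{ for all }s\le t\}$ is an initial interval of $[0,\infty)$, possibly empty. Put $\hat Z_t=\int_{[0,t]}1_K\,dZ$ and $D_n=\hat Z_{n\Delta}$.

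Let $t\in K$ and $n=\lceil t/\Delta\rceil$. Then $D_j\le X_{j\Delta}$ for $j<n$. On $G_t$ we also have
$$D_n=\sup\{Z_s:s\in K\cap[t,n\Delta]\}\le\sup_{t\le s\le n\Delta}X_s\le X_{n\Delta}+\delta.$$
So on $G_t$ the event $A_n$ of Lemma 2.1 occurs, unless the walk has been killed by time $n$. That lemma gives
$$h(x+\delta)\ge e^{-\alpha\Delta}\,\mathbb E^x\int_{[0,\infty)}e^{-\alpha t}1_{G_t}\,d\hat Z_t=e^{-\alpha\Delta}p_\Delta J^Z(x). \tag{3.1}$$
For the equality, write the integral as $\int_0^\infty e^{-\alpha t_y}1_{\{t_y<\infty\}}1_{G_{t_y}}\,dy$, where $t_y=\inf\{t:\hat Z_t>y\}$. Then apply the strong Markov property at each $t_y$.

*Step 2: sales.* Let $\tau$ be the first multiple of $\Delta$ at which $X+\delta>c$. Then
$$S_c(x+\delta)=\mathbb E^x\big[e^{-\alpha\tau}(X_\tau+\delta);\ \tau<\infty,\ X_{j\Delta}\ge-\delta\text{ for all }j\Delta\le\tau\big].$$
The paths with $X\ge-2\delta$ on all of $[0,\tau]$ contribute at most $S(x+2\delta)$. On the other contributing paths $\tau_{2\delta}\le\tau$, and $X$ rises by at least $\delta$ between $\tau_{2\delta}$ and the next multiple of $\Delta$. So $G_{\tau_{2\delta}}$ fails on these paths. Hence, for every $c$,
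$$S_c(x+\delta)\le S(x+2\delta)+\mathbb E^x\big[X^*+\delta;\ \tau_{2\delta}<\infty,\ G_{\tau_{2\delta}}\text{ fails}\big]. \tag{3.2}$$
The event in the last term does not depend on $c$, and its probability is at most $1-p_\Delta$. Combine (3.1), Proposition 2.1 and (3.2), and let $\Delta\downarrow0$. We obtain
$$H(x)\le e\,S(x+2\delta).$$

*Step 3: removing $\delta$.* If $X$ stays at or above $-\delta$ on $[0,\tau]$ but takes a negative value there, then $\tau_0\le\tau\le\tau_\delta$. Therefore
$$S(x+\delta)\le S(x)+\delta+\mathbb E^x\Big[\sup_{\tau_0\le t\le\tau_\delta}e^{-\alpha t}X_t^+;\ \tau_0<\infty\Big].$$
As $\delta\downarrow0$ we have $\tau_\delta\downarrow\tau_0$. Since $X$ is right-continuous and $X_{\tau_0}\le0$, the supremum tends to zero. It is dominated by $X^*$. Thus $\limsup_{\delta\downarrow0}S(x+\delta)\le S(x)$, which completes the proof. ∎

### 3.2 The Effect of the Cash-Infusion Level

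We now assume that $X$ has no negative jumps and that $\bar\mu\triangleq\mathbb E^0X_1\in(0,\infty)$. This includes (1.1). Put $b^*\triangleq\bar\mu/\alpha$.

For $a\ge0$, let $Z^a_t=\sup_{s\le t}(a-X_s)^+$ and $X^a=X+Z^a$. For $r>1$ and a budget $B\ge0$, the IPO values of [5] are
$$V(x;a)\triangleq\sup_\tau\mathbb E^x\Big[e^{-\alpha\tau}rX^a_\tau1_{\{\tau<\infty\}}-\int_{[0,\tau]}e^{-\alpha t}\,dZ^a_t\Big],\qquad U(x)\triangleq\sup_{0\le a\le B}V(x;a).$$
Let $\gamma(r)=\log r$ for $1<r\le e$, and $\gamma(r)=r/e$ for $r\ge e$.

**Proposition 3.2.** *Suppose that $X$ has no negative jumps and a finite positive mean. For all $x\ge0$ and $r>1$:*

*(i) $U(x)\ge V(x;0)\ge rS(x)\ge(r/e)\,H(x)$.*

*(ii) $V(x;a)\ge\gamma(r)(x+b^*)\ge\gamma(r)\,H(x)$ for every $a\ge0$.*

*Proof.* (i) Without negative jumps, $X\ge0$ and $Z^0=0$ on $[0,\tau_0]$. Using the stopping times $\tau\wedge\tau_0$ gives $V(x;0)\ge rS(x)$. Now apply Proposition 3.1.

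(ii) This part needs only convexity. For a dividend policy $Z$, let $K$ and $\hat Z$ be as in Step 1 above, and put $t_K=\sup(K\cup\{0\})$. Without negative jumps, $X-\hat Z\ge0$ on $[0,t_K]$. Integration by parts gives
$$\mathbb E^x\int_{[0,t\wedge t_K]}e^{-\alpha s}\,d\hat Z_s\le x+\mathbb E^x\int_0^{t\wedge t_K}e^{-\alpha s}\big(\bar\mu-\alpha(X_s-\hat Z_s)\big)\,ds\le x+b^*.$$
Hence $H(x)\le x+b^*$.

Next, put $a^*=b^*(1-\log r)$ and define, on $\mathbb R$,
$$\phi(y)\triangleq\begin{cases}y+b^*\log r,&y\le a^*,\\ rb^*e^{y/b^*-1},&a^*\le y\le b^*,\\ ry,&y\ge b^*.\end{cases}$$
This function is convex and continuously differentiable, with $1\le\phi'\le r$. It satisfies $\bar\mu\phi'\ge\alpha\phi$ on $(-\infty,b^*]$.

By Itô's formula for convex functions [16, Chapter IV], the process $\phi(X^a_t)-\int_{(0,t]}\phi'(X^a_{s-})\,dX^a_s$ is non-decreasing. Let $\tau=\inf\{t:X_t^a\ge b^*\}$. Since $\phi(X_0^a)-Z_0^a\ge\phi(x)$, for $t\le\tau$ we have
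$$e^{-\alpha t}\phi(X^a_t)-\int_{[0,t]}e^{-\alpha s}\,dZ^a_s\ge\phi(x)+\int_{(0,t]}e^{-\alpha s}\phi'(X^a_{s-})\,d(X_s-\bar\mu s).$$
The last integral is a martingale, because its integrand is bounded and $\sup_{s\le t}|X_s|$ is integrable.

Take expectations at $t\wedge\tau$ and let $t\to\infty$. Before $\tau$ the process $\phi(X^a)$ is bounded, and $\phi(X^a_\tau)=rX^a_\tau$. Thus $V(x;a)\ge\phi(x)$. Finally, $\phi(0)=\gamma(r)b^*$ and $\phi'(0)\ge\gamma(r)$, so convexity gives $\phi(x)\ge\gamma(r)(x+b^*)$. ∎

### 3.3 Sharpness of the Constants

**Proposition 3.3.** *In the model (1.1), fix $x>0$, $B\ge0$, $r>1$ and $\sigma,\lambda,\eta,\alpha>0$. As $\mu\to\infty$,*
$$\frac{S(x)}{H(x)}\to\frac1e,\qquad\frac{V(x;0)}{H(x)}\to\frac re,\qquad\frac{U(x)}{H(x)}\to\frac re,\qquad\frac{\inf_{a\ge0}V(x;a)}{H(x)}\to\gamma(r).$$

*Proof.* Propositions 3.1 and 3.2 give the lower bounds, so only upper bounds are needed. Note that $b^*\sim\mu/\alpha$.

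For $\mu\ge1$, pay dividends at the constant rate $\mu-\sqrt\mu$. The reserve is then at least $x+\sqrt\mu\,t+\sigma W_t$. This process stays non-negative forever with probability $1-e^{-2x\sqrt\mu/\sigma^2}$. Hence $H(x)\ge(1-o(1))\,b^*$.

By integration by parts, the IPO payoff at time $t$ is
$$e^{-\alpha t}\big(rX_t+(r-1)Z^a_t\big)-\alpha\int_0^te^{-\alpha s}Z^a_s\,ds.$$
Replace the path $X_s$ by $\bar\mu s$. This changes each of $X_t$ and $Z^a_t$ by at most $Q_t=\sup_{s\le t}|X_s-\bar\mu s|$. So it changes the payoff by at most
$$2r\sup_{t\ge0}e^{-\alpha t}Q_t+\alpha\int_0^\infty e^{-\alpha s}Q_s\,ds.$$
This variable has a finite mean $C_0$ that depends on neither $\mu$ nor $a$.

For the path $\bar\mu s$ the payoff is $re^{-\alpha t}(a+\bar\mu t)-a$. Maximizing over real $t$, we find
$$V(x;a)\le rb^*e^{a/b^*-1}-a+C_0.$$
Hence $rS(x)\le V(x;0)\le U(x)\le(r/e)b^*+O(1)$. This proves the first three limits, and the fourth when $r\ge e$. If $r<e$, then $a^*>0$ and the same bound gives $V(x;a^*)\le b^*\log r+C_0$. ∎

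**Corollary 3.1.** *Fix $r>1$ and $B\ge0$. The inequality $U(x)\ge H(x)$ holds for all $x\ge0$, all $\alpha>0$ and all parameters of (1.1) if and only if $r\ge e$. The same is true with $V(x;0)$ in place of $U(x)$. When $r\ge e$, we have $V(x;a)\ge H(x)$ for every $a\ge0$.*

*Proof.* Combine Propositions 3.2 and 3.3. ∎

## 4 Concluding Remarks

For the multiples $r=1.25,\ 1.5,\ 2$ considered in [5], the IPO with $a=0$ is guaranteed about $46\%$, $55\%$ and $74\%$ of the harvesting value. None of these guarantees can be improved. The worst case is approached by companies whose growth is nearly deterministic. By Proposition 3.1, no volatility or jump distribution with $\mathbb E^0[X_1^+]<\infty$ makes a single sale relatively worse than that.

Some form of spatial homogeneity is needed. The introduction of [5] allows state-dependent coefficients, and in that class no constant works. Take $dX_t=\nu(1-X_t)\,dt$ with $x=\frac12$. The uncontrolled value stays in $[\frac12,1)$, so $S(x)\le1$ and $V(x;0)\le r$. Paying dividends at rate $\nu/2$ holds the controlled value at $\frac12$ forever and earns $\nu/(2\alpha)$, which is unbounded in $\nu$.
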